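\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,array}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\title{Short Proofs of Logarithmic Regret and Convergence\\ for the Policy Gradient in Diffusion Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the stochastic differential equation (SDE) that describes the softmax policy gradient in a multi-armed bandit. \citet{jo} proved that its regret is $O(\log T)$ for every constant learning rate below an explicit threshold. We give a short, self-contained proof with the same threshold, the same logarithmic term, and an additive constant smaller by the factor $2/d$, where $d$ is the number of arms. We keep their Lyapunov function, but obtain its drift by restricting it to two kinds of lines, with no computation over subsets of arms. By a different argument, which examines one logit at a time, we also prove their theorem on almost sure convergence under any constant learning rate, without their assumption of distinct means. Their discrete-time theorem follows from the continuous-time estimates by one Taylor inequality.
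\end{abstract}

\section{Introduction}

In a multi-armed bandit, a learner repeatedly chooses among $d\ge2$ arms with unknown mean rewards and sees only the reward of the chosen arm. The policy gradient method randomizes this choice and adjusts the probabilities by stochastic gradient ascent. Its behavior under a constant learning rate has been studied in a series of recent papers, including \citet{mei23}, \citet{mei24}, \citet{baudry}, \citet{robertson}, \citet{lata,latb} and \citet{jo}.

We consider the diffusion model of this method, which arises in the continuous-time framework of \citet{wang} and \citet{jz}. Arm $a$ has reward rate $\mu_a$ and variance rate $s_a=\sigma_a^2>0$. A vector of logits $\bm\phi\in\mathbb R^d$ determines the policy $\bm\pi$ through
\[
\pi_a=\frac{e^{\phi_a}}{Z},\qquad Z=\sum_{b=1}^d e^{\phi_b}.
\]
Given a learning rate $\ell>0$ and any deterministic $\bm\phi(0)\in\mathbb R^d$, the logits follow
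\begin{equation}\label{eq:sde}
\dd\bm\phi(t)=\ell\sum_{a=1}^d(\bm e_a-\bm\pi)\bigl(\pi_a\mu_a\,\dd t+\sqrt{\pi_as_a}\,\dd B_a(t)\bigr),
\end{equation}
where the $\bm e_a$ are the coordinate vectors and the $B_a$ are independent standard Brownian motions. This is the SDE of \citet{jo}, written arm by arm.

The main theorem of that paper is a finite-time logarithmic regret bound for \eqref{eq:sde} under a learning rate of order $1/d$. Two further theorems treat almost sure convergence and the discrete-time algorithm. We prove all three, each in a slightly stronger form, from It\^o's formula and basic martingale theory. The point of our regret proof is that the Lyapunov function is very simple along the directions $\bm e_a-\bm e_b$. If one of the two arms is optimal, it is a polynomial of degree $d$ in $e^t$, and this degree accounts for the threshold on $\ell$. Otherwise it is a combination of $1$, $e^t$ and $e^{-t}$. One identity balances the two cases. Table~\ref{tab} lists the steps that are replaced.

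\begin{table}[ht]
\centering\small
\caption{\textbf{Comparison of the proofs.} Here $V$ is the Lyapunov function \eqref{eq:V}.}\label{tab}
\smallskip
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.2\textwidth}>{\raggedright\arraybackslash}p{0.42\textwidth}>{\raggedright\arraybackslash}p{0.31\textwidth}@{}}
\toprule
Step & \citet{jo} & This paper\\
\midrule
\multicolumn{3}{@{}l}{\textit{Panel A: Continuous time}}\\
Unequal variances & A conditional-variance inequality for subsets, integrated over level sets & Jensen's inequality\\
\addlinespace
Drift of $V$ & Bounds for $2^{d-1}-1$ monomials, reindexed and cancelled between adjacent degrees & Two functions of one variable and one identity\\
\addlinespace
Convergence & Two inductions over the ranked arms, an integrating factor, and tail stopping times & Three functions of a single logit, with ties allowed\\
\midrule
\multicolumn{3}{@{}l}{\textit{Panel B: Discrete time}}\\
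Drift of $V$ & The subset computation is repeated & Deduced from Panel A\\
\bottomrule
\end{tabular}
\end{table}

To our knowledge, \citet{jo} give the only earlier proof of the regret theorem. The bounds of \citet{lata,latb} need a learning rate that shrinks with the horizon, and the logarithmic bounds of \citet{baudry} concern two arms or equal gaps. Several of our ingredients come from these works. The function $V$, which is part of the statement, is due to \citet{jo}, as is the idea of bounding the generator by a sum over pairs of arms. The passage from the drift of $V$ to the regret also follows them. It combines the regret decomposition of \citet{baudry} with an estimate on $e^{-\phi_a}$ that is also used by \citet{lata}. In discrete time, convergence under any learning rate was proved by \citet{mei24} and, with ties, by \citet{robertson}, who likewise work with the logits themselves. Our convergence proof borrows the use of a small exponent from \citet{jo}, and its first step has a noiseless counterpart in \citet[Appendix~A]{bengio}. No result of these papers is assumed below.

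Section~\ref{sec:main} contains the three theorems and their proofs. Section~\ref{sec:end} concludes.

\section{Main Results}\label{sec:main}

Arm $1$ is the unique optimal arm. The indices $a,b$ range over all arms, and $i,j,k$ range over $\{2,\dots,d\}$. Let $\Delta_a=\mu_1-\mu_a$, $\Delta_{\min}=\min_i\Delta_i>0$ and $\Delta_{\max}=\max_i\Delta_i$, and put
\[
s_{1a}=\max\{s_1,s_a\},\qquad \overline s=\max_a s_a,\qquad K=\Delta_{\max}+\frac{\ell\overline s}{2}.
\]
The probability of a suboptimal arm, the regret rate and the expected regret are
\[
u=1-\pi_1,\qquad r=\sum_i\Delta_i\pi_i,\qquad \mathcal R_T=\E\int_0^Tr\,\dd t .
\]
Thus $\Delta_{\min}u\le r\le\Delta_{\max}u$. Inside a time integral, functions of $\bm\phi$ are evaluated along the path.

\subsection{Logarithmic regret below the learning-rate threshold}\label{sec:regret}

We begin with the standard facts about \eqref{eq:sde}. Since $\nabla\log\pi_a=\bm e_a-\bm\pi$, its coefficients are bounded with bounded derivatives, so it has a unique global strong solution \citep[Section~5.2]{ks}. The entries of $\bm e_a-\bm\pi$ sum to zero. This and the AM--GM inequality give, along the path,
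\begin{equation}\label{eq:sum}
\sum_a\phi_a(t)=S_0:=\sum_a\phi_a(0),\qquad Z\ge d\,e^{S_0/d}.
\end{equation}
With $\partial_{\bm v}f=\bm v^\top\nabla f$ and $\partial^2_{\bm v}f=\bm v^\top(\nabla^2f)\bm v$, the generator is
\begin{equation}\label{eq:gen}
\cL f=\ell\sum_a\pi_a\Bigl(\mu_a\,\partial_{\bm e_a-\bm\pi}f+\frac{\ell s_a}{2}\,\partial^2_{\bm e_a-\bm\pi}f\Bigr).
\end{equation}
Suppose that $f\ge0$ is smooth and $\cL f\le\alpha-\beta$ for continuous functions $\alpha,\beta\ge0$. It\^o's formula, stopped on leaving a large ball, and Fatou's lemma give
\begin{equation}\label{eq:dynkin}
\E f(\bm\phi(T))+\E\int_0^T\beta\,\dd t\le f(\bm\phi(0))+\E\int_0^T\alpha\,\dd t .
\end{equation}
For a function of one logit, \eqref{eq:gen} reads
\begin{equation}\label{eq:one}
\cL g(\phi_a)=\ell\pi_a(r-\Delta_a)\,g'(\phi_a)+\frac{\ell^2}{2}Q_a\,g''(\phi_a),
\end{equation}
where $0\le Q_a:=\sum_b\pi_bs_b(\mathbf 1_{\{b=a\}}-\pi_a)^2\le\overline s\,\pi_a(1-\pi_a)$. Because $\pi_ae^{-\phi_a}=1/Z$, we get
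\begin{equation}\label{eq:recip}
\cL e^{-\phi_a}\le\ell K/Z\qquad\text{for every arm }a.
\end{equation}

The first lemma bounds $\cL$ by a mixture of the two-arm operators
\[
\cL_{ab}f=\cL_{ba}f=(\mu_a-\mu_b)\,\partial_{\bm e_a-\bm e_b}f+\frac\ell2(s_{1a}+s_{1b}-s_1)\,\partial^2_{\bm e_a-\bm e_b}f .
\]

\begin{lemma}\label{lem:pairs}
If $f$ is smooth and convex, then $\cL f\le\ell\sum_{a<b}\pi_a\pi_b\,\cL_{ab}f$.
\end{lemma}

\begin{proof}
The matrix $\operatorname{diag}(\bm\pi)-\bm\pi\bm\pi^\top$ can be written in two ways:
\begin{equation}\label{eq:cov}
\sum_a\pi_a(\bm e_a-\bm\pi)(\bm e_a-\bm\pi)^\top=\sum_{a<b}\pi_a\pi_b(\bm e_a-\bm e_b)(\bm e_a-\bm e_b)^\top .
\end{equation}
Applying it to $\bm\mu$ shows that the first-order terms in the lemma agree. In the second-order terms of \eqref{eq:gen}, which are nonnegative, bound $s_a$ by $s_1+(s_{1a}-s_1)$. To the part with weight $s_1$, apply \eqref{eq:cov}. To the part with weight $s_{1a}-s_1\ge0$, apply Jensen's inequality for the convex quadratic form $\bm v\mapsto\partial^2_{\bm v}f$, namely
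$\partial^2_{\bm e_a-\bm\pi}f\le\sum_b\pi_b\,\partial^2_{\bm e_a-\bm e_b}f$.
The pair $\{a,b\}$ receives the total weight $s_1+(s_{1a}-s_1)+(s_{1b}-s_1)$, as required.
\end{proof}

For the rest of this subsection, assume that
\begin{equation}\label{eq:rate}
\ell<\min_i\frac{2\Delta_i}{d\,s_{1i}},\qquad\text{equivalently}\qquad c:=\min_i\Bigl\{\Delta_i-\frac{\ell d}{2}s_{1i}\Bigr\}>0 .
\end{equation}
In terms of the odds $x_i=\pi_i/\pi_1=e^{\phi_i-\phi_1}$, the Lyapunov function of \citet{jo} is
\begin{equation}\label{eq:V}
V=\frac1C\Bigl(\prod_i(1+Cx_i)-1\Bigr),\qquad C=\frac Kc .
\end{equation}
It is a positive combination of exponentials of linear forms in $\bm\phi$, so it is positive and convex.

\begin{lemma}\label{lem:V}
Under \eqref{eq:rate}, $\displaystyle \cL V\le-\frac{d}{d-1}\,\ell c\,u^2$.
\end{lemma}

\begin{proof}
Write $V_i=\partial V/\partial\phi_i=x_i\prod_{k\ne i}(1+Cx_k)\ge x_i$ and $P_{ij}=\prod_{k\ne i,j}(1+Cx_k)\ge1$.

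\emph{The pair $\{i,1\}$.} A shift by $t(\bm e_i-\bm e_1)$ multiplies $x_i$ by $e^{2t}$ and the other $d-2$ odds by $e^t$. On this line, $V$ is a polynomial of degree $d$ in $e^t$ with nonnegative coefficients. Its second derivative in $t$ is therefore at most $d$ times its first, and the first equals $2V_i+\sum_{j\ne i}V_j$ at $t=0$. By \eqref{eq:rate},
\[
\cL_{i1}V\le-c\Bigl(2V_i+\sum_{j\ne i}V_j\Bigr).
\]

\emph{The pair $\{i,j\}$.} A shift by $t(\bm e_i-\bm e_j)$ preserves $x_ix_j$ and the remaining odds. On this line, $V$ is a constant plus $P_{ij}(x_ie^t+x_je^{-t})$. The coefficient of $P_{ij}x_i$ in $\cL_{ij}V$ is thus $\Delta_j-\Delta_i+\frac\ell2(s_{1i}+s_{1j}-s_1)$, which is at most $K$ because $\frac\ell2s_{1i}\le\Delta_i$. By symmetry,
\[
\cL_{ij}V\le KP_{ij}(x_i+x_j).
\]

Insert both bounds in Lemma~\ref{lem:pairs}:
\[
\cL V\le\ell\sum_i\pi_i\Bigl[-2c\pi_1V_i+\sum_{j\ne i}\bigl(Kx_i\pi_jP_{ij}-c\pi_1V_j\bigr)\Bigr].
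\]
Since $\pi_1x_j=\pi_j$ and $cC=K$, we have the identity
\[
c\pi_1V_j=(c+Kx_i)\,\pi_jP_{ij}.
\]
Each term of the inner sum therefore equals $-c\pi_jP_{ij}\le-c\pi_j$. As $\pi_1V_i\ge\pi_i$, the square bracket is at most $-c(\pi_i+u)$. Hence $\cL V\le-\ell c\,(\sum_i\pi_i^2+u^2)$, and $\sum_i\pi_i^2\ge u^2/(d-1)$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:regret}
Assume \eqref{eq:rate} and let $\kappa=\ell Ke^{-S_0/d}/d$. For every $\bm\phi(0)\in\mathbb R^d$ and every $T\ge0$,
\begin{equation}\label{eq:regret}
\mathcal R_T\le\frac1\ell\sum_{i=2}^d\log\bigl(1+\kappa e^{\phi_i(0)}T\bigr)+\frac{(d-1)\Delta_{\max}}{d\,\ell c}\,V(\bm\phi(0)).
\end{equation}
For $\bm\phi(0)=\bm0$, this reads
\[
\mathcal R_T\le\frac{d-1}{\ell}\log\Bigl(1+\frac{\ell K}{d}T\Bigr)+\frac{(d-1)\Delta_{\max}}{d\,\ell c}\cdot\frac{(1+C)^{d-1}-1}{C}.
\]
\end{theorem}

\begin{proof}
We have $r=\pi_1r+ur\le\pi_1r+\Delta_{\max}u^2$. Apply \eqref{eq:dynkin} to $V$, using Lemma~\ref{lem:V}, and to $e^{-\phi_i}$, using \eqref{eq:recip} and \eqref{eq:sum}. This gives
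\begin{equation}\label{eq:two}
\E\int_0^Tu^2\,\dd t\le\frac{d-1}{d\,\ell c}V(\bm\phi(0)),\qquad
\E e^{-\phi_i(T)}\le e^{-\phi_i(0)}+\kappa T .
\end{equation}
The first inequality yields the last term of \eqref{eq:regret}. The logit $\phi_1$ has drift $\ell\pi_1r$, and the coefficients of \eqref{eq:sde} are bounded. So \eqref{eq:sum}, Jensen's inequality and the second inequality in \eqref{eq:two} give
\[
\ell\,\E\int_0^T\pi_1r\,\dd t=\E[\phi_1(T)-\phi_1(0)]=\sum_i\E[\phi_i(0)-\phi_i(T)]\le\sum_i\log\bigl(1+\kappa e^{\phi_i(0)}T\bigr).\qedhere
\]
\end{proof}

Theorem~1 of \citet{jo} has the same hypotheses and the same bound, except that its last denominator is $2\ell c$ instead of $d\ell c$. It follows because $d\ge2$.

\subsection{Almost sure convergence for every constant learning rate}

We now drop \eqref{eq:rate}; formulas \eqref{eq:sum}--\eqref{eq:recip} did not use it. The only additional tool is a pathwise version of \eqref{eq:dynkin}. It is a continuous-time form of the lemma of \citet{rs}, and we include the proof.

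\begin{lemma}\label{lem:rs}
Let $f\ge0$ be smooth, and let $\cL f\le\alpha-\beta$ with $\alpha,\beta\ge0$ continuous. Almost surely on the event $\{\int_0^\infty\alpha\,\dd t<\infty\}$, the process $f(\bm\phi(t))$ has a finite limit and $\int_0^\infty\beta\,\dd t<\infty$.
\end{lemma}

\begin{proof}
By It\^o's formula, there is a continuous local martingale $M$ such that
\[
f(\bm\phi(T))+\int_0^T(\alpha-\cL f)\,\dd t=f(\bm\phi(0))+\int_0^T\alpha\,\dd t+M(T).
\]
Both terms on the left are nonnegative, so $\inf M>-\infty$ on the given event. For each $m\in\mathbb N$, the process $M$ stopped at level $-m$ is a supermartingale bounded below, and so converges. Hence $M$, and with it the left side, has a finite limit almost surely on the event. The integral on the left is then bounded and nondecreasing, so both terms on the left converge. Finally, $\beta\le\alpha-\cL f$.
\end{proof}

\begin{theorem}\label{thm:as}
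For every $\ell>0$ and every $\bm\phi(0)\in\mathbb R^d$, almost surely $\phi_1(t)\to\infty$ and $\phi_i(t)\to-\infty$ for all $i\ge2$. In particular, $\bm\pi\to\bm e_1$ almost surely.
\end{theorem}

\begin{proof}
Fix $\gamma\in(0,1]$ with $\gamma\ell\overline s\le\Delta_{\min}$. All statements below hold almost surely.

\emph{Step 1: $\int_0^\infty\dd t/Z=\infty$.} On the event that this integral is finite, \eqref{eq:recip} and Lemma~\ref{lem:rs} show that every $e^{-\phi_a}$ stays bounded. The logits are then bounded below and, having a constant sum, also above. So $Z$ is bounded and the integral is infinite. The event is therefore null.

\emph{Step 2: $\int_0^\infty r\,\dd t/Z<\infty$.} By \eqref{eq:one} and $\gamma\ell\overline s\,u\le r$,
\[
\cL e^{-\gamma\phi_1}\le\gamma\ell\pi_1e^{-\gamma\phi_1}\Bigl(-r+\frac{\gamma\ell\overline s\,u}{2}\Bigr)\le-\frac{\gamma\ell}{2}\,e^{(1-\gamma)\phi_1}\,\frac rZ .
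\]
Lemma~\ref{lem:rs} with $\alpha=0$ shows that $\phi_1$ is bounded below and that $e^{(1-\gamma)\phi_1}r/Z$ is integrable in time. The claim follows because $\gamma\le1$.

\emph{Step 3: $\phi_i\to-\infty$.} Let $g(z)=(1+e^{-z})^{-\gamma}\in(0,1)$. Then $g'=\gamma e^{-z}g^{1+1/\gamma}>0$ and $g''/g'=-1+(1+\gamma)/(1+e^z)\le\gamma$. By \eqref{eq:one},
\[
\cL g(\phi_i)\le\ell\pi_i\,g'(\phi_i)\Bigl(r-\frac{\Delta_i}{2}\Bigr)\le\gamma\ell\,\frac rZ-\frac{\gamma\ell\Delta_i}{2}\cdot\frac{g(\phi_i)^{1+1/\gamma}}{Z}.
\]
By Step 2 and Lemma~\ref{lem:rs}, $g(\phi_i)$ converges and $\int_0^\infty g(\phi_i)^{1+1/\gamma}\,\dd t/Z<\infty$. Step 1 forces the limit to be zero. Thus $\phi_i\to-\infty$ for every $i\ge2$, and \eqref{eq:sum} gives $\phi_1\to\infty$.
\end{proof}

Theorem~2 of \citet{jo} asserts $\bm\pi\to\bm e_1$ when all the means are distinct. The proof above never compares two suboptimal arms, so ties among them do no harm.

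\begin{remark}
Several optimal arms can also be allowed. Suppose that there are $m<d$ of them, with total probability $p$ and average logit $\psi$, and let $\Delta_{\min}$ be the smallest positive gap. Then $\psi$ has drift $\ell pr/m$ and variance rate at most $\ell^2\overline s\,p(1-p)/m^2$. Also $r\ge\Delta_{\min}(1-p)$, and $p/m\ge e^\psi/Z$ by the AM--GM inequality. Hence $\cL e^{-\gamma\psi}\le-\frac{\gamma\ell}{2}e^{(1-\gamma)\psi}r/Z$, which gives Step 2. Steps 1 and 3 then send every suboptimal logit to $-\infty$, and $p\to1$ almost surely because $Z$ is bounded below.
\end{remark}

\subsection{The discrete-time algorithm}

Let $\mathcal F_n$ be the history before round $n$, and let $\bm\phi(n)$ and the baseline $b_n$ be $\mathcal F_n$-measurable. Given $\mathcal F_n$, an arm $A_n$ is drawn from the policy $\bm\pi(n)$ determined by $\bm\phi(n)$. Its reward $Y_n$ satisfies $\E[Y_n\mid\mathcal F_n,A_n=a]=\mu_a$. With $X_n=Y_n-b_n$, the update and the regret are
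\[
\bm\phi(n+1)=\bm\phi(n)+\ell X_n\bigl(\bm e_{A_n}-\bm\pi(n)\bigr),\qquad \mathcal R_N=\E\sum_{n<N}\Delta_{A_n}=\E\sum_{n<N}r(\bm\phi(n)).
\]

\begin{theorem}\label{thm:disc}
Suppose that there are positive constants $\Gamma_1,\Gamma_d$ such that, almost surely,
\[
\E\bigl[X_n^2e^{\ell q|X_n|}\mid\mathcal F_n,A_n=a\bigr]\le\Gamma_q\qquad\text{for all $n$, all $a$, and }q\in\{1,d\},
\]
and that $\ell d\,\Gamma_d\le\Delta_{\min}$. Define $V$ by \eqref{eq:V} with $C=2\Delta_{\max}/\Delta_{\min}+1/d$, and let $\kappa'=\ell(\Delta_{\max}+\ell\Gamma_1/2)e^{-S_0/d}/d$. For every deterministic $\bm\phi(0)$, we have $\bm\pi(n)\to\bm e_1$ almost surely and, for all $N\ge0$,
\[
\mathcal R_N\le\frac1\ell\sum_{i=2}^d\log\bigl(1+\kappa'e^{\phi_i(0)}N\bigr)+\frac2d\cdot\frac{(d-1)\Delta_{\max}}{\ell\Delta_{\min}}\,V(\bm\phi(0)).
\]
\end{theorem}

\begin{proof}
The update preserves the sum of the logits, so \eqref{eq:sum} still holds. Let $\cL^{(s)}$ denote \eqref{eq:gen} with every variance equal to $s$. Take $f=e^{\bm v^\top\bm\phi}$ with $\max_av_a-\min_av_a\le q$, where $q\in\{1,d\}$. One round multiplies $f$ by $e^z$, where $z=\ell X_n\bm v^\top(\bm e_{A_n}-\bm\pi(n))$ and $|z|\le\ell q|X_n|$. Take conditional expectations in $e^z\le1+z+\frac12z^2e^{|z|}$. The baseline drops out of the linear term because $\sum_a\pi_a(\bm e_a-\bm\pi)=\bm0$, and we obtain
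\begin{equation}\label{eq:step}
\E\bigl[f(\bm\phi(n+1))\mid\mathcal F_n\bigr]\le\bigl(f+\cL^{(s)}f\bigr)(\bm\phi(n))\qquad\text{for every }s\ge\Gamma_q .
\end{equation}

The exponentials that make up $V$ have $1-d\le v_a\le1$. By linearity, \eqref{eq:step} holds for $V$ with $q=d$ and $s=\Delta_{\min}/(\ell d)$. For this variance, $c=\Delta_{\min}/2$ and $K/c$ is the stated $C$, so Lemma~\ref{lem:V} applies. For $f=e^{-\phi_i}$, take $q=1$ and $s=\Gamma_1$, and use \eqref{eq:recip}. Summing over the rounds gives the analogue of \eqref{eq:two}:
\[
\E\sum_{n\ge0}u(\bm\phi(n))^2\le\frac{2(d-1)}{d\,\ell\Delta_{\min}}V(\bm\phi(0)),\qquad
\E e^{-\phi_i(N)}\le e^{-\phi_i(0)}+\kappa'N .
\]
The first inequality implies $u(\bm\phi(n))\to0$ almost surely. The logits are integrable because $\E X_n^2\le\Gamma_1$, and the increment of $\phi_1$ has conditional mean $\ell\pi_1r$. By \eqref{eq:sum} and Jensen's inequality,
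\[
\ell\,\E\sum_{n<N}(\pi_1r)(\bm\phi(n))=\sum_i\E[\phi_i(0)-\phi_i(N)]\le\sum_i\log\bigl(1+\kappa'e^{\phi_i(0)}N\bigr).
\]
The regret bound now follows from $r\le\pi_1r+\Delta_{\max}u^2$.
\end{proof}

Setting $\bm\phi(0)=\bm0$ and bounding $2/d$ by $1$ recovers Theorem~3 of \citet{jo}.

\section{Concluding Remarks}\label{sec:end}

The proofs show why regret and convergence call for different conditions on the learning rate. The regret bound rests on a function of degree $d$ along the directions $\bm e_i-\bm e_1$, so each gap must outweigh $d$ times the It\^o correction $\ell s_{1i}/2$. For convergence the exponent $\gamma$ is free, and it can be reduced to suit any $\ell$.

The additive constant in \eqref{eq:regret} is still exponential in $d$. The lower bound of \citet{lata}, which exhibits linear regret with logarithmically many arms, suggests that such growth cannot be avoided throughout the range \eqref{eq:rate}. We have not determined its correct order.

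\end{document}
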